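\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mrc}{\textup{MRC}}
\newcommand{\SPACE}{\textup{SPACE}}
\newcommand{\ASPACE}{\textup{ASPACE}}
\newcommand{\DSP}{\textup{DSP}}
\newcommand{\poly}{\textup{poly}}
\newcommand{\Hop}{\textup{Hop}}
\newcommand{\Lc}{L_{\textup{cnt}}}
\newcommand{\La}{L_{\textup{alt}}}
\newcommand{\acc}{\textup{acc}}
\newcommand{\rej}{\textup{rej}}

\title{On the Limits of Constant-Round MapReduce:\\ One Counter, or Unbounded Alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fish et al.\ showed that the constant-round MapReduce class $\mrc^0$ contains
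the regular languages and deterministic sublogarithmic space. We ask how far
these two theorems extend. We give a three-state, real-time deterministic
one-counter automaton whose language can be decided in $o(\log n)$ rounds, by
polynomially many machines with memory $n^{1-\Omega(1)}$, if and only if
connectivity of $2$-regular graphs can. We also show that $\mrc^0$ contains
sublogarithmic space with any constant number of alternations. Under the
one-cycle versus two-cycles conjecture, no computable, nondecreasing, unbounded
number of alternations can be allowed, even in space $O(\log\log n)$. Finally, we
prove unconditional bounds for deterministic protocols that leave the input in
place and exchange $O(n^c)$ bits in total, where $1/2<c<1$. For such protocols the
one-counter language needs $n^{1-c-o(1)}$ rounds, which matches the sequential
algorithm.
\end{abstract}

\section{Introduction}

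A MapReduce computation~\cite{DG08} runs on processors that are each too small to
hold the input. Its main cost is the number of rounds in which they exchange
data. A basic question is which sequential algorithms can be turned into
constant-round ones automatically.

Fish, Kun, Lelkes, Reyzin and Tur\'an~\cite{FKLRT15} gave two answers for a uniform
version of the class MRC of Karloff et al.~\cite{KSV10}. Every regular language is
in $\mrc^0$, and so is every language in $\SPACE(o(\log n))$. They suggested that a
more general theorem would have to wait for progress on graph connectivity. This
paper finds the points at which that becomes true.

One might expect to find them by looking for classes that contain a
logspace-complete problem. That is not enough. An MRC algorithm may use memory
$n^c$ per processor for a constant $c<1$ of its own choosing. After a reduction
with polynomial blow-up, the original instance may fit on one processor, and in
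fact $\mrc^0$ contains suitably padded P-complete languages. A lower bound for
every $c<1$ needs hard instances that carry almost as much information as their
length allows.

We first fix the models (Section~\ref{sec:models}) and extend the simulation
(Section~\ref{sec:upper}). A binary work tape with $\gamma\log_2 n$ cells can be
simulated in two rounds for every $\gamma<1$. Sublogarithmic space with $a$
alternations can be simulated in $O(a)$ rounds. Both results are unconditional.

We then give examples showing that both extensions are best possible, assuming
the standard cycle conjecture (Section~\ref{sec:lower}). The main example is a
finite automaton with three states and one counter, which reads its input once.
Its language is in $\mrc^1$, and it has a sublogarithmic-round algorithm on
polynomially many machines exactly when the conjecture fails. So the theorem on
regular languages does not survive the addition of a counter, and the constant
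$\gamma$ cannot be raised to $1$. The second example shows that alternating space
$O(\log\log n)$ is already too much. Alternating machines with asymptotically less
space accept only regular languages.

These lower bounds for general algorithms are conditional, and for the counter
language the equivalence shows that the condition is necessary. We remove it for
protocols in which the input stays where it was first placed and only short
summaries travel. The simulations of~\cite{FKLRT15} are of this kind. For such
protocols the counter language is essentially sequential, and the number of rounds
needed for $a$ alternations is proportional to $a$.

The difficulty with a counter is that it holds a number in unary. The obvious way
to follow a pointer through a table of $N$ entries therefore uses $N^2$ input
symbols. We observe that a counter can apply a map made of two monotone pieces
while reading only $O(N)$ symbols, and that radix sort factors every table into
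$O(\log N)$ such maps. We end with open problems (Section~\ref{sec:open}).

\section{Background and Previous Work}

\subsection{MapReduce}

After~\cite{FKLRT15}, Frei and Wada~\cite{FW19} simulated $\textup{NC}^{i+1}$
circuits in $O(\log^i n)$ MapReduce rounds, with the description of the circuit
counted as part of the input. Roughgarden et al.~\cite{RVW18} showed that a
superconstant round lower bound for a problem in P, against polynomially many
machines, would separate $\textup{NC}^1$ from P. Lower bounds for general
algorithms therefore usually rest on an assumption, or on an idealized model such
as a random oracle~\cite{CHS20}. The usual assumption is that logarithmically many
rounds are needed to tell one cycle from two~\cite{RVW18,GKU19,BDELM19}.

The work closest to ours is that of Nanongkai and Scquizzato~\cite{NS20}, who
transfer this conjecture to logspace-hard problems. When a reduction enlarges the
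instance, they compensate by calling the target algorithm with a smaller memory
exponent. That method does not exclude an algorithm that works for one exponent
close to $1$, and such an algorithm is all that membership in $\mrc^0$ requires. Our
lower bounds cover every exponent below $1$. We know of no earlier bound of this
kind for a context-free language or for a language in a sublogarithmic space class.

\subsection{Complexity}

Very weak automata have long been known to accept languages that are complete for
logarithmic-space classes~\cite{Sud75}. Sudborough~\cite{Sud80} also showed that
every problem solvable in polynomial time and polylogarithmic space reduces in
logarithmic space to a language in $\ASPACE(\log\log n)$. Our alternating machine
uses the familiar device of verifying one bit at a time. What we need in addition
is a nearly linear encoding and control of the number of alternations.
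Iwama~\cite{Iwama93} proved that $\ASPACE(o(\log\log n))$ contains only regular
languages. Between $\log\log n$ and $\log n$ the alternation hierarchy is
infinite~\cite{Geffert94,LR96}.

We borrow three further ideas. The radix-sort factorization is the one behind the
wavelet matrix of Claude et al.~\cite{CNO15}. The unconditional bound uses the
pointer-chasing argument of Nisan and Wigderson~\cite{NW93}, together with a random
two-colouring of the kind used for branching programs~\cite{BJS01}.

\section{Models}\label{sec:models}

Logarithms are to base $2$, and $[N]=\{0,\dots,N-1\}$.

\subsection{MapReduce and MRC}

The input $x\in\{0,1\}^n$ is presented as the pairs $\langle i,x_i\rangle$. In each
round a mapper is applied to every key-value pair, the resulting pairs are grouped
by key, and a reducer is applied to every group. The computation accepts if some
reducer enters an accepting state.

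\begin{definition}[\cite{FKLRT15}]
A language is in $\mrc[f(n),\poly]$ if, for some constant $c<1$, it is decided in
$O(f(n))$ rounds with $O(n^c)$ distinct keys per round, by mappers and reducers
that are runs of a single Turing machine using polynomial time and $O(n^c)$ space.
The machine is told $n$ and the round number, and its input and output count
towards its space. We write $\mrc^i=\mrc[\log^i n,\poly]$.
\end{definition}

\subsection{Other Models of Parallel Computation}

Our upper bounds are for MRC. Our conditional lower bounds hold in the more
generous MPC model~\cite{BKS13,NS20}. An \emph{MPC algorithm with exponent $c$} has
polynomially many machines, each with $O(n^c)$ bits of memory. In a round, each
machine computes locally and then sends and receives $O(n^c)$ bits. Local
computation may be taken to be either unrestricted or uniform polynomial time,
provided that the same choice is made throughout. Algorithms are deterministic
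unless stated otherwise. A \emph{word} is a string of $O(\log n)$ bits. The following
facts are standard~\cite{GSZ11,NS20}, and the appendix recalls the proofs.

\begin{lemma}\label{lem:prim}
With any positive exponent, an MPC algorithm can in $O(1)$ rounds copy each of
polynomially many words to polynomially many machines, and compute polynomially
many sums or minima of polynomially many words each. Every language in
$\mrc[f(n),\poly]$ has an $O(f(n))$-round MPC algorithm with some exponent below $1$.
\end{lemma}

\begin{conjecture}\label{conj}
No MPC algorithm with exponent below $1$ decides in $o(\log n)$ rounds whether a
$2$-regular graph, given by adjacency lists, is connected.
\end{conjecture}

This follows from the usual one-cycle versus two-cycles conjecture for polynomially
many machines~\cite{GKU19,NS20}, which makes the same claim under a promise on the
graph.

Our unconditional bounds concern the following restriction of Valiant's BSP
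model~\cite{Valiant90}.

\begin{definition}
A \emph{low-traffic protocol with exponent $c$} starts by placing the input bits on
processors, according to a rule that depends only on $n$. Each bit is placed on at
least one and at most $o(\log n)$ processors, and each processor receives $O(n^c)$
bits. The processors are deterministic, have unlimited computing power, and keep
their memory between rounds. All messages of the entire run, including their
addresses, have total length $O(n^c)$. At the end a designated processor gives the
answer.
\end{definition}

\subsection{Machines with Small Space}

Turing machines have a two-way read-only input tape with end markers. Bounds on
space and alternation hold on every computation path of every input.

Let $\DSP(\gamma)$ be the class of languages decided by halting deterministic
machines that use at most $\gamma\log n+O(1)$ cells of one work tape, on which they
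can write only $0$ and $1$. Apart from the position of the input head, such a
machine has $O(n^\gamma\log n)$ configurations.

A configuration of an alternating machine is existential, universal or halting, and
every non-halting configuration has a successor. The machine accepts if it has a
finite accepting computation tree. The class $\Sigma_{a(n)}\SPACE(s(n))$ allows space
$O(s(n))$ and at most $a(n)$ maximal stretches of existential or of universal
configurations on each path. The class $\ASPACE(s(n))$ has no bound on alternation.

\section{Larger Space Classes in $\mrc^0$}\label{sec:upper}

Both simulations cut the input tape, with its end markers, into blocks of $b$
consecutive cells. A configuration \emph{belongs} to the block that contains its
input head. It is a \emph{port} if the head is on the first or last cell of that
block. The initial configuration is a port, and so is any configuration that has
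just entered a block.

We begin with deterministic machines. The first half of the next theorem is the
argument of~\cite{FKLRT15} with longer blocks.

\begin{theorem}\label{thm:det}
For every $\gamma<1$, each language in $\DSP(\gamma)$ has a two-round MRC algorithm.
Moreover, $\DSP(1)\subseteq\mrc^1$.
\end{theorem}

\begin{proof}
For a port $C$, run the machine from $C$ until it leaves the block or halts, and let
$T(C)$ be the port or the outcome ($\acc$ or $\rej$) that it reaches. Put $T(C)=\rej$
if it loops inside the block or exceeds the space bound. Let $T$ fix $\acc$ and
$\rej$. Given the block, $T(C)$ can be computed in polynomial time and $O(\log n)$
further space. There are $M=O((n/b)\,n^\gamma\log n)$ ports. The answer is obtained by
iterating $T$ at least $M$ times from the initial configuration.

For $\gamma<1$ take $b=\lceil n^{(1+\gamma)/2}\rceil$. In the first round, one reducer
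per block computes $T$ on the ports of that block. In the second round, one reducer
collects the whole table and iterates it. Each reducer needs
$O(n^{(1+\gamma)/2}\log^2 n)$ space.

For $\gamma=1$ take $b=\lceil n^{0.9}\rceil$. Divide the domain of $T$ into
$K=O(n^{0.2}\log n)$ chunks of size at most $b$, so that the ports in a chunk belong
to a single block. In the first round each chunk receives its block and computes its
part of $T$. Each later round replaces $T$ by $T\circ T$. The reducer with key
$(\alpha,\beta)$ receives the entries of chunks $\alpha$ and $\beta$, and outputs
$(C,T(T(C)))$ for every $C$ in chunk $\alpha$ such that $T(C)$ is in chunk $\beta$. This
uses $K^2$ keys and $O(n^{0.9}\log n)$ space, and $\lceil\log M\rceil=O(\log n)$ such rounds
suffice.
\end{proof}

For an alternating machine, the behaviour of a block is a monotone function of its
ports, and this function may have no short description. We avoid writing it down
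by treating one alternation at a time.

\begin{theorem}\label{thm:altupper}
For $1\le a(n)\le\poly(n)$ we have
\[
\Sigma_{a(n)}\SPACE(o(\log n))\subseteq\mrc[a(n),\poly].
\]
For constant $a$, these languages also have low-traffic protocols with exponent
$3/4$ and $O(a)$ rounds.
\end{theorem}

\begin{proof}
Choose $\varepsilon>0$ so that, for large $n$, there are at most $W=n^{0.1}$
configurations per input position that use at most $\varepsilon\log n$ work cells.
Treat all other configurations as rejecting. For large $n$ this does not change the
answer, and the finitely many short inputs can be handled by a table.

A \emph{run} is a path of configurations that are all existential or all universal.
An \emph{exit} is a step from the end of a run to a configuration of another kind.
Let $A_0$ be the set of accepting halting configurations. For $t\ge1$, let $A_t$
consist of $A_0$ together with
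\begin{itemize}
\item each existential $C$ such that some run from $C$ has an exit into $A_{t-1}$, and
\item each universal $C$ such that no run from $C$ is infinite and every exit from a
run from $C$ leads into $A_{t-1}$.
\end{itemize}
By induction on $t$, every member of $A_t$ has a finite accepting tree. Conversely, a
configuration with such a tree is in $A_t$ if all paths from it have at most $t$
stretches. It therefore suffices to compute $A_1,A_2,\dots,A_{a(n)}$, and to accept if
one of them contains the initial configuration.

Take $b=\lceil\sqrt n\rceil$, with one processor per block and one coordinator. Suppose
that each processor knows $A_{t-1}$ on its own block and on the ports of the adjacent
blocks. For each of its non-halting ports $C$, it examines the runs from $C$ that stay
in the block. It reports an edge $C\to C'$ for each port $C'$ of the same kind, in an
adjacent block, to which such a run can step. It \emph{flags} an existential $C$ if
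such a run has an exit into $A_{t-1}$. It flags a universal $C$ if such a run is
infinite or has an exit that leads outside $A_{t-1}$.

The coordinator collects the edges and flags. An existential port is in $A_t$ exactly
when it can reach a flagged port. An infinite run either eventually stays in one
block or crosses boundaries infinitely often. So a universal port is in $A_t$ exactly
when it can reach neither a flagged port nor a cycle. The coordinator sends each
processor the values of $A_t$ on the ports of the adjacent blocks. The processor then
computes $A_t$ on its own block from the definition, since every run that leaves the
block continues from one of those ports.

Each level takes $O(1)$ rounds and $O(\sqrt n\,W^2)=O(n^{0.7})$ bits of communication.
All local work is graph search, and fits in $O(n^{3/4})$ space. In MRC, a processor
keeps its data by sending it to its own key.
\end{proof}

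\section{Lower Bound Theorems}\label{sec:lower}

This section proves three theorems. The first concerns an automaton $\mathcal A$ with
states $\mathsf{seek},\mathsf{add}_0,\mathsf{add}_1$, one nonnegative counter, and the
alphabet $\{0,1,+_0,+_1,\#\}$. It starts in $\mathsf{add}_1$ with counter $0$ and reads
one letter per step, according to these rules:
\begin{itemize}
\item On $\#$, go to $\mathsf{seek}$.
\item In $\mathsf{seek}$, on a bit $\beta$, decrement the counter if it is positive,
and otherwise go to $\mathsf{add}_\beta$.
\item In $\mathsf{add}_\beta$, on $+_\beta$, increment the counter.
\item In every other case, do nothing.
\end{itemize}
It accepts if it ends in $\mathsf{add}_1$.

To obtain binary languages we code each letter by three bits. Unused codes stand for
a \emph{null letter}, which is ignored, as are one or two leftover bits at the end. Let
$\Lc$ be the coded language of $\mathcal A$. It is again a real-time deterministic
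one-counter language.

\begin{theorem}\label{thm:counter}
The language $\Lc$ is in $\DSP(1)$, and hence in $\mrc^1$. It has an $o(\log n)$-round
MPC algorithm with some exponent below $1$ if and only if Conjecture~\ref{conj} is
false.
\end{theorem}

The second theorem shows that Theorem~\ref{thm:altupper} cannot give constant rounds
for more than constantly many alternations.

\begin{theorem}\label{thm:altlower}
There is a language $\La\in\ASPACE(\log\log n)$ such that, if Conjecture~\ref{conj}
holds, $\La$ has no $o(\log n)$-round MPC algorithm with exponent below $1$. Under the
same conjecture, for every computable, nondecreasing, unbounded $a(n)\ge1$, some
language in $\Sigma_{a(n)}\SPACE(\log\log n)$ has no constant-round MPC algorithm with
exponent below $1$.
\end{theorem}

The third theorem needs no conjecture.

\begin{theorem}\label{thm:traffic}
Fix $1/2<c<1$, and consider low-traffic protocols with exponent $c$.
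\begin{enumerate}
\item[(a)] For every $\eta>0$, a protocol for $\Lc$ or for $\La$ needs at least
$n^{1-c-\eta}$ rounds for all large $n$. For $\Lc$, $O(n^{1-c})$ rounds suffice.
\item[(b)] For every constant $a\ge2$, some language in $\Sigma_a\SPACE(\log\log n)$
needs at least $(a-5)/4$ rounds for all large $n$.
\end{enumerate}
\end{theorem}

All three proofs go through pointer chasing. An instance of $\Hop(N,k)$ consists of
$x\in[N]$ and tables $f_1,\dots,f_k\colon[N]\to[N]$. Put $p_0=x$ and $p_j=f_j(p_{j-1})$.
The answer is $p_k\bmod 2$. Throughout, $d=\lfloor\log N\rfloor+1$.

\begin{definition}
A language $L$ \emph{encodes} $\Hop(N,k)$ if there are strings $P(x)$, $E(f)$ and $S$
with the following properties.
\begin{enumerate}
\item Each has $O(N\log N)$ letters, and its length depends only on $N$.
\item The string $P(x)E(f_1)\cdots E(f_k)S$, with any number of null letters inserted
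anywhere, is in $L$ exactly when the answer is $1$.
\item The strings can be computed in $O(1)$ MPC rounds with any positive exponent.
\end{enumerate}
The implied constants do not depend on $N$ or $k$.
\end{definition}

The next lemma is the central construction.

\begin{lemma}\label{lem:counter}
The language $\Lc$ encodes $\Hop(N,k)$ for all $N$ and $k$.
\end{lemma}

\begin{proof}
We first describe what the automaton can do with $O(N)$ letters. Let
$\varphi\colon[N]\to[N]$, and let $w\in\{0,1\}^N$ be a colouring of $[N]$ such that
$\varphi$ is nonincreasing on each colour class. For $h\in[N]$, let $h'$ be the least
index greater than $h$ with the same colour. Put $e_h=\varphi(h)-\varphi(h')$, or
$e_h=\varphi(h)$ if there is no such index. Then $e_h\ge0$. The $e_h$ telescope on each
class, so $e=\sum_h e_h\le 2N$. Define the \emph{row} of $\varphi$ to be
\[
(+_0)^{2N-e}\;\; w_0\,(+_{w_0})^{e_0}\;\; w_1\,(+_{w_1})^{e_1}\;\cdots\;
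w_{N-1}\,(+_{w_{N-1}})^{e_{N-1}}\;\;\#.
\]
It has exactly $3N+1$ letters.

Suppose that $\mathcal A$ enters the row in state $\mathsf{seek}$ with counter $h\in[N]$.
It ignores the plus signs and counts down on $w_0,\dots,w_{h-1}$. It reads $w_h$ with
counter $0$ and moves to $\mathsf{add}_{w_h}$. From then on it counts only the letters
$+_{w_h}$, and the number of these that remain is
\[
\sum_{i\ge h,\ w_i=w_h}e_i=\varphi(h).
\]
So it leaves the row in state $\mathsf{seek}$ with counter $\varphi(h)$.

Next we factor an arbitrary table $f$. For $0\le t\le d$, let $r_t(y)\in[N]$ be the rank
of $y$ when $[N]$ is sorted lexicographically by $(f(y)\bmod 2^t,\;y)$. Each $r_t$ is a
permutation, and $r_0$ is the identity. Define maps $\psi_1,\dots,\psi_{d+1}$ by
\[
\psi_t(r_{t-1}(y))=r_t(y)\quad(1\le t\le d),\qquad \psi_{d+1}(r_d(y))=f(y).
\]
Then $f=\psi_{d+1}\circ\cdots\circ\psi_1$. For $t\le d$, colour $r_{t-1}(y)$ with the bit
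of weight $2^{t-1}$ in $f(y)$. Two elements that agree in this bit are ordered in the
same way by $r_{t-1}$ and by $r_t$. Hence $\psi_t$ is increasing on each colour class.
The map $\psi_{d+1}$ is nondecreasing on all of $[N]$, because $r_d$ sorts by $f(y)$.

Let $\rho(h)=N-1-h$. Then $\rho$ and every $\rho\circ\psi_t$ have rows, and
$\psi_t=\rho\circ(\rho\circ\psi_t)$. Let $E(f)$ consist of the rows of
\[
\rho\circ\psi_1,\ \rho,\ \rho\circ\psi_2,\ \rho,\ \dots,\ \rho\circ\psi_{d+1},\ \rho,
\]
in this order. It has $2(d+1)(3N+1)$ letters and changes the counter from $h$ to $f(h)$.

Let $P(x)=(+_1)^x(+_0)^{N-x}\#$, which leaves the automaton in $\mathsf{seek}$ with counter
$x$. Let $S=0101\cdots$ have $N$ letters. The automaton enters $S$ with counter $p_k$ and
ends in $\mathsf{add}_{p_k\bmod 2}$, as required.

It remains to compute these strings. All $d+1$ levels can be handled at once, because
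each $r_t$ is defined directly from $f$. A rank $r_t(y)$ is a sum of $N$ comparisons. The
value $\psi_t(h)$ and the colour of $h$ are sums over $y$ with a single contributing term.
The index $h'$ is a minimum, and the position of $w_h$ in its row is a sum. The letter in
a given position is found by comparing that position with these $N$ positions. This is a
constant number of applications of Lemma~\ref{lem:prim}.
\end{proof}

For alternating machines we use a parameter $g$ to limit the number of tables. Either $g$
is identically $\infty$, or $g(d)\le d+O(1)$ is a nonnegative integer computable from $d$
in space $O(\log d)$.

\begin{lemma}\label{lem:alt}
For each such $g$ there is a language $L_g\in\ASPACE(\log\log n)$ that encodes
$\Hop(N,k)$ whenever $1\le k\le g(d)$. On inputs of length $n$, each path of its machine
has at most $\max\{1,2g(d)\}$ stretches, for some $d\le n$.
\end{lemma}

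\begin{proof}
Write $\textup{bin}(i)$ for the binary numeral of $i$, and $\langle y\rangle$ for the
numeral of $y$ padded to $d$ bits. Let $S$ be empty, and put
\begin{align*}
P(x)&=\textup{bin}(1)\,\$\,\textup{bin}(2)\,\$\cdots\$\,\textup{bin}(N)\;\#\;\langle x\rangle,\\
E(f)&=\#\;\langle0\rangle\langle f(0)\rangle\,\$\cdots\$\,\langle N-1\rangle\langle f(N-1)\rangle.
\end{align*}
Every letter of these strings is either fixed or a bit of the instance, so properties 1
and 3 of an encoding hold. We define $L_g$ by describing its machine, which skips null
letters. The symbols $\#$ divide the input into segments.

The machine first checks the format deterministically. As in~\cite{SHL65}, it verifies
that the first numeral is $1$ and that each later numeral in the first segment is the
successor of the one before. It compares digit by digit and rejects at the first
discrepancy. Its counters never exceed the length $\ell$ of the last verified numeral by
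more than a constant. Since $n\ge2^{\ell-1}$, this takes $O(\log\log n)$ space on every
input. Let $d$ be the length of the final numeral. The machine then checks that the second
segment has $d$ bits, that each later segment is a list of $2d$-bit entries, and that the
number $k$ of later segments satisfies $1\le k\le g(d)$. This takes $O(\log d)$ space,
since no count is needed when $g=\infty$.

The machine now runs $\textsc{Check}(0,1)$ on the last segment. Here
$\textsc{Check}(i,\beta)$ is the following procedure, and bit $0$ is the least significant.
\begin{enumerate}
\item If the current segment is $\langle x\rangle$, accept if bit $i$ of $x$ is $\beta$, and
reject otherwise.
\item Existentially move to an entry $\langle y\rangle\langle z\rangle$ of the current
segment. Reject unless bit $i$ of $z$ is $\beta$.
\item Universally choose $i'\in[d]$, and let $\beta'$ be bit $i'$ of $y$. Move to the
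preceding segment and continue with $\textsc{Check}(i',\beta')$.
\end{enumerate}
No call returns, so $O(\log d)$ space suffices. Deterministic steps are given the kind of
the current stretch, so a path has at most $2k$ stretches.

On a correctly encoded instance, $\textsc{Check}(i,\beta)$ accepts from the segment of $f_j$
exactly when bit $i$ of $p_j$ is $\beta$. Indeed, by induction on $j$, all branches of step 3
accept exactly when $y=p_{j-1}$, and in that case $z=p_j$.
\end{proof}

We let $\La=L_\infty$. The following lemma is a form of the usual argument that shortening
paths speeds up the cycle problem~\cite{GKU19,BDELM19}.

\begin{lemma}\label{lem:cycles}
Let $3\le k(N)\le N$ for large $N$, with $k(N)$ computable in time polynomial in $N$.
Suppose that $\Hop(N,k)$ can be solved in $R$ rounds by polynomially many machines with
memory $O(N^c)$, where $c>0$. Then connectivity of $2$-regular graphs on $N/2$ vertices can
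be decided with the same resources in $O((R+1)\log N/\log k)$ rounds.
\end{lemma}

\begin{proof}
Given a table $f$, we can compute its iterate $f^{k-1}$ in $R+O(1)$ rounds. For every
$x\in[N]$ and $i\in[d]$, run in parallel the instance with $f_1=\dots=f_{k-1}=f$ and with
$f_k(y)$ equal to bit $i$ of $y$.

The graph has $N$ \emph{darts}, that is, ordered pairs $(u,v)$ of adjacent vertices. For
each vertex $z$, define a table $f_z$ on the darts. It fixes $(u,v)$ if $u=z$, and otherwise
sends it to $(v,w)$, where $w$ is the neighbour of $v$ other than $u$. Fix any dart. The graph
is connected exactly when, for every $z$, applying $f_z$ at least $N$ times to that dart gives
a dart that starts at $z$. We test this by raising all the tables to the power $k-1$ in
parallel, $\lceil\log N/\log(k-1)\rceil$ times in succession.
\end{proof}

We can now prove the two conditional theorems.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
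The counter never exceeds $n$, so it fits in $\log n+O(1)$ binary cells. Thus
$\Lc\in\DSP(1)$, and Theorem~\ref{thm:det} applies.

Suppose that $\Lc$ has an $o(\log n)$-round algorithm with exponent $c<1$. Choose a rational
$0<\delta<1$ with $c(1+2\delta)<1$, and let $k=\lceil N^\delta\rceil$. By
Lemma~\ref{lem:counter}, $\Hop(N,k)$ reduces in $O(1)$ rounds to an input of length
$n=O(N^{1+\delta}\log N)$. It can therefore be solved in $o(\log N)$ rounds with memory
$O(N^{c(1+2\delta)})$. Since $\log N/\log k\le1/\delta$, Lemma~\ref{lem:cycles} refutes
Conjecture~\ref{conj}.

Conversely, suppose that the conjecture fails with exponent $c_0<1$. Choose $0<\eta<1$ with
$(1+\eta)c_0<1$, and cut the input into blocks of about $n^{1-\eta}$ letters. Form a graph
whose vertices are $\acc$, $\rej$, and all triples consisting of a block boundary, a state,
and a counter value at most $n$. Join each triple to the triple that $\mathcal A$ reaches from
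it at the next boundary, or to $\rej$ if the counter would exceed $n$. Join the triples at the
last boundary to $\acc$ or $\rej$ according to their state. Each edge can be computed by a
machine that holds one block. Attach an extra leaf to each of $\acc$ and $\rej$. The result is
a forest with two trees and $O(n^{1+\eta})$ vertices. The input is accepted exactly when the
initial triple is not in the tree of $\rej$.

We turn the forest into cycles by Euler tours, as in~\cite{CM87}. Order the neighbours of each
vertex cyclically. Let $\sigma$ send the dart $(u,v)$ to $(v,w)$, where $w$ follows $u$ in the
order at $v$. The permutation $\sigma$ has one cycle for each tree. Take one dart leaving the
initial triple and one leaving $\rej$, and exchange their images under $\sigma$. This merges the
two cycles if the input is accepted, and splits one of them otherwise. Join every dart to its
new image by a path of length three. This gives a simple $2$-regular graph on $O(n^{1+\eta})$
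vertices that is connected exactly when the input is in $\Lc$. By Lemma~\ref{lem:prim} it can be
built in $O(1)$ rounds. Any exponent greater than $\max\{1-\eta,(1+\eta)c_0\}$ suffices to build
it and to test it in $o(\log n)$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:altlower}]
The language $\La$ encodes $\Hop(N,k)$ for all $k\ge1$. So the second paragraph of the previous
proof applies to it without change.

Now let $a$ be computable, nondecreasing and unbounded, and fix a machine that computes it. Given
$d$, let $m$ be the largest integer at most $d$ for which this machine outputs $a(m)$ within
$\lceil\log d\rceil$ steps. Put $g(d)=\min\{d,\lfloor a(m)/2\rfloor\}$, or $g(d)=0$ if there is no
such $m$. Then $g$ is computable in space $O(\log d)$ and tends to infinity. Also $2g(d)\le a(n)$
whenever $d\le n$, so $L_g\in\Sigma_{a(n)}\SPACE(\log\log n)$.

Suppose that $L_g$ has a constant-round algorithm with exponent below $1$. Instances of
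$\Hop(N,g(d))$ have encodings of length $O(N\log^2N)$. So they too can be solved in $O(1)$ rounds,
with memory $N^{1-\Omega(1)}$. Lemma~\ref{lem:cycles} then decides connectivity in
$O(\log N/\log g(d))=o(\log N)$ rounds, contrary to the conjecture.
\end{proof}

\begin{remark}
The lower bounds extend to bounded-error randomized algorithms if Conjecture~\ref{conj} is assumed
for those algorithms. In Lemma~\ref{lem:cycles}, run each instance $O(\log N)$ times in parallel and
take the majority.
\end{remark}

For the unconditional theorem we need the following version of the deterministic bound of Nisan and
Wigderson~\cite{NW93}. The appendix gives a proof.

\begin{lemma}\label{lem:nw}
Let $N\ge2$ and $x=0$. Give the odd-numbered tables of $\Hop(N,k)$ to Alice and the even-numbered
ones to Bob. Suppose that they follow a deterministic protocol with at most $k-1$ alternating
prefix-free messages, in which Bob speaks first and the transcript determines the answer. Then on
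some input they exchange more than $N/40-k(\log N+1)$ bits.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:traffic}]
For the upper bound, split the input into $O(n^{1-c})$ blocks of $O(n^c)$ bits, and pass the state
and the counter from each block to the next. The total traffic is $O(n^{1-c}\log n)=O(n^c)$.

For the lower bound in (a), we may assume $\eta<1-c$, and we put $k=\lceil3n^{1-c-\eta}\rceil$. For
(b), put $k=\lfloor a/2\rfloor$ and $\eta=(1-c)/2$, and use $L_g$ with $g$ identically $k$. In both
cases the language encodes $\Hop(N,k)$, where we take $N=\lceil n^{c+\eta/2}\rceil$. We show that any
protocol has $R\ge k/2-1$ rounds, which gives both claims.

Group the input bits into letter positions of three bits each. Cut these positions into consecutive
segments $0,\dots,k+1$, each with $\Omega(n^{c+\eta})$ positions. Alice owns the odd-numbered segments
and Bob owns the even-numbered ones. Assign each processor to Alice or Bob, independently and
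uniformly at random. Call a position \emph{private} if every processor that holds one of its bits is
assigned to the owner of its segment.

Let $r=o(\log n)$ bound the number of copies of a bit. A position is private with probability at
least $2^{-3r}=n^{-o(1)}$. So the number $X$ of private positions in a given segment has mean
$\mu\ge n^{c+\eta-o(1)}$. Janson's inequality~\cite{Janson90} applies to any count $X$ of prescribed
sets that are contained in a random subset with independent elements. It states that
$\Pr[X\le\mu/2]\le\exp(-\mu^2/8\Delta)$. Here $\Delta$ is the sum, over all ordered pairs of
intersecting sets, including each set paired with itself, of the probability that both are
contained. Each position shares a processor with $O(rn^c)$ positions, so $\Delta=O(\mu rn^c)$. The
probability is thus at most $\exp(-n^{\eta-o(1)})$. By a union bound, we can fix an assignment under
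which every segment has at least $n^{c+\eta-o(1)}$ private positions.

For large $n$ this exceeds the length $O(N\log N)$ of each piece of the encoding. Write
$P(0),E(f_1),\dots,E(f_k),S$ into private positions of segments $0,\dots,k+1$ respectively. Fill all
other positions with the null letter, and set any leftover bits to $0$. Each player now knows the
input of every processor assigned to that player.

The players simulate a round with two messages, in which Bob and then Alice forward the traffic
addressed to the other side. Two more messages suffice to announce the answer. If $R<k/2-1$, this
gives a protocol for $\Hop(N,k)$ with at most $k-1$ messages and $O(n^c+k)=o(N)$ bits. Since $c>1/2$,
we also have $k\log N=o(N)$. This contradicts Lemma~\ref{lem:nw}.
\end{proof}

Combining the upper and lower bounds with Lemma~\ref{lem:prim} gives exact thresholds.

\begin{corollary}
Suppose that Conjecture~\ref{conj} holds.
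\begin{enumerate}
\item $\DSP(\gamma)\subseteq\mrc^0$ if and only if $\gamma<1$.
\item Some real-time deterministic one-counter language is in $\mrc^1$ but is not in
$\mrc[f(n),\poly]$ for any $f(n)=o(\log n)$. In particular, $\mrc^0$ does not contain the
deterministic context-free languages.
\item Let $a(n)\ge1$ be computable and nondecreasing, and let $\log\log n\le s(n)=o(\log n)$. Then
$\Sigma_{a(n)}\SPACE(s(n))\subseteq\mrc^0$ if and only if $a$ is bounded.
\end{enumerate}
\end{corollary}

The space bound $\log\log n$ in the last item cannot be lowered. By~\cite{Iwama93}
and~\cite{FKLRT15}, all of $\ASPACE(o(\log\log n))$ is in $\mrc^0$.

\section{Discussion and Open Problems}\label{sec:open}

Under the cycle conjecture, the constant-round simulations of~\cite{FKLRT15} stop at one counter, at
$\log n$ bits of work space, and at an unbounded number of alternations. The counter language also
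shows, without any assumption, that moving the data matters. It takes $O(\log n)$ rounds in MRC, but
polynomially many rounds in any low-traffic protocol.

Several questions remain. Our hard instances bring the counter back to zero $\Theta(\log N)$ times
per table. Is a one-counter computation that does so only $O(\log n)$ times always solvable in
constant rounds? Is every deterministic context-free language in $\mrc^1$? With polynomially many
machines $O(\log n)$ rounds suffice, so the obstacle is the subquadratic total memory of MRC.

For $a(n)$ alternations our upper bound is $O(a(n))$ rounds, while a reduction from pointer chasing
cannot give more than about $\log a(n)$, because tables can be composed in pairs. Does some language
in $\ASPACE(\log\log n)$ need polynomially many MRC rounds, under a standard assumption?

\section*{Appendix}
\appendix

\section{Elementary MPC Operations}

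\begin{proof}[Proof of Lemma~\ref{lem:prim}]
For each copy, sum or minimum, use a separate tree of machines with degree $n^{c/2}$. Such a tree has
polynomially many leaves and constant depth.

Now consider an MRC round with parameter $c$. There are polynomially many mapper calls, and each
produces $O(n^c)$ bits. Reserve a machine for each call and for each pair that it might output. Copy
the keys word by word, so that every two keys are compared on some machine. By taking a minimum, each
pair learns the first machine that holds its key. By taking a sum, it learns the number of its key
among the $O(n^c)$ distinct keys. It sends its value to the machine reserved for that number, and the
first holder also sends the key. That machine receives the input of one reducer, runs the reducer, and
distributes the output among the machines reserved for the next mapper calls. The same machines can be
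reused in every round. Addresses cost a logarithmic factor in memory, so any exponent greater than $c$
suffices.
\end{proof}

\section{Pointer Chasing}

\begin{proof}[Proof of Lemma~\ref{lem:nw}]
Suppose that the protocol never uses more than $B\le N/40-k(\log N+1)$ bits. We may assume that it has
exactly $k-1$ messages, some of them empty.

We maintain a set of inputs for each player, initially the set of all inputs. The \emph{deficiency} of
such a set is the logarithm of the factor by which it has shrunk. Call a table entry \emph{good} if its
value has entropy at least $\log N-1/10$ when its owner's input is drawn uniformly from the current set.
By subadditivity of entropy, a set of deficiency $D$ has at most $10D$ entries that are not good. By
Pinsker's inequality, the distribution of a good entry is within total variation distance $1/4$ of
uniform.

After step $t$, the first $t$ messages and the pointers $p_0,\dots,p_t$ will be constant on the product
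of the two sets, and the entry $f_{t+1}(p_t)$ will be good. This holds for $t=0$.

In step $t$, where $1\le t\le k-1$, the speaker is the owner of $f_{t+1}$. By Kraft's inequality, some
message $m$ is sent on at least a $2^{-|m|}$ fraction of the speaker's set. Restrict that set to these
inputs. The messages chosen so far have total length at most $B$, and each pointer fixed so far has cost
at most $\log N+1$ in deficiency, as we show next. So the speaker's deficiency is at most
$B+k(\log N+1)\le N/40$. Hence $f_{t+1}(y)$ is good for all but at most $N/4$ values of $y$.

The entry $f_t(p_{t-1})$ belongs to the other player, whose set has not changed in this step, so it is
still good. With probability at least $1-1/4-1/4=1/2$, it therefore takes a value $y$ for which
$f_{t+1}(y)$ is good. Some such value has probability at least $1/(2N)$. Restrict the other player's set
so that $p_t$ equals this value. This adds at most $\log N+1$ to its deficiency and completes step $t$.

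After step $k-1$ the whole transcript is fixed, while $f_k(p_{k-1})$ is good. Each parity class contains
at least a third of $[N]$, so this entry takes both even and odd values. The transcript therefore does
not determine the answer, a contradiction.
\end{proof}

\end{document}
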